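# A short proof of the limit theory for a specification test in nonlinear nonstationary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short derivation of the standard normal limit of the kernel U-statistic test of Wang and Phillips (2012) for regressions with an endogenous, nearly integrated regressor. A single averaging inequality controls the conditional variance, its estimator and the effect of parameter estimation. The bandwidth restriction $nh^4\log^2n\to0$ and several moment and smoothness conditions are removed. We also show by example that the theorem is false as originally stated. It needs a condition on the conditional covariance of the errors and the innovations. The condition we add is automatic when the errors are a time-invariant function of i.i.d. shocks.

## 1. Introduction

A parametric regression can be checked by asking whether residuals at nearby values of the regressor are correlated. Kernel U-statistics that measure this correlation are standard for independent data [Zheng (1996)]. They are also attractive in cointegrating regression, where economic theory seldom determines the functional form.

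Gao et al. (2009a, 2009b) studied such tests for random walks. Wang and Phillips (2012), hereafter WP, allowed near unit roots, linear process increments and endogeneity. Their main result, Theorem 3.1, asserts that the self-normalized statistic is asymptotically standard normal under the null.

The difficulty is that each kernel weight depends on innovations that are correlated with the errors it multiplies. In addition, the conditional variance converges only in distribution. WP use a separate theory of intersection local time and eight propositions, all proved in a supplement, together with truncation, Skorohod embedding and a time change. Later martingale limit theorems [Wang (2014, 2015), Rémillard and Vaillancourt (2024)] address the last step, but take convergence of the conditional variance as a hypothesis.

This paper makes two contributions. The first is a short proof. We regard the kernel-weighted sum of past errors as a random function of the point at which it is evaluated. At a fixed point it is a martingale, and so is its Fourier transform, whatever the endogeneity. We freeze the function $m$ steps before evaluating it at the regressor, and let the intervening innovations average it. One choice of $m$ gives the conditional variance, and another controls the estimation error.

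The second contribution is a correction. We construct a model that satisfies all the assumptions of WP and in which the statistic is not asymptotically standard normal. Their theorem therefore cannot be proved exactly as printed. We prove it with one added condition, and without several of the original ones.

Section 2 gives the model and assumptions, and Section 3 states the results. Section 4 establishes convergence to intersection local time. Section 5 proves the main theorems, ending with the counterexample. No result of WP is used.

## 2. Model and assumptions

The model is $y_{t+1}=f(x_t)+u_{t+1}$, $1\le t\le n$. The null hypothesis, maintained throughout, is that $f(x)=f(x,\theta)$ for some parameter vector $\theta$. With $\hat u_{t+1}=y_{t+1}-f(x_t,\hat\theta)$, put

$$S_n=\sum_{s\ne t}\hat u_{s+1}\hat u_{t+1}K\Big(\frac{x_t-x_s}{h}\Big),\qquad V_n^2=\sum_{s\ne t}\hat u_{s+1}^2\hat u_{t+1}^2K^2\Big(\frac{x_t-x_s}{h}\Big).$$

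We write $E_t=E(\cdot\mid\mathcal F_t)$ for the filtration below, taking $\mathcal F_t$ trivial for $t\le0$.

**Assumption 1.** (i) The $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean 0 and variance 1. Their characteristic function satisfies $|\lambda\varphi(\lambda)|\to0$ as $|\lambda|\to\infty$.

(ii) $x_0=0$ and $x_t=\rho x_{t-1}+\eta_t$, where $\rho=1+\kappa/n$ and $\eta_t=\sum_{k\ge0}\phi_k\epsilon_{t-k}$. Here $\phi=\sum_k\phi_k\ne0$ and $\sum_k k^{1+\delta}|\phi_k|<\infty$ for some $\delta>0$.

**Assumption 2.** $\{u_t,\mathcal F_t\}$ is a martingale difference sequence, $x_t$ is $\mathcal F_t$-measurable, and $\{\epsilon_k\}_{k>t}$ is independent of $\mathcal F_t\vee\sigma(\epsilon_k,k\le t)$. Almost surely, $\sigma_t^2:=E_tu_{t+1}^2\to\sigma^2>0$ and $\sup_tE_tu_{t+1}^4<\infty$.

**Assumption 3.** $K$ is nonnegative, even and bounded, and $0<\int K<\infty$.

**Assumption 4.** (i) On a ball about $\theta$, $f(x,\cdot)$ has two continuous derivatives, both bounded by $C(1+|x|^\beta)$ for some $\beta\ge0$.

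(ii) $h\to0$ and $nh^2\to\infty$.

(iii) $n^{1+\beta}\sqrt h\,\|\hat\theta-\theta\|^2\to_P0$.

Let $w_t=\epsilon_1+\dots+\epsilon_t$ and $\gamma_t=E_t(u_{t+1}w_{t+1})$. In the usual case where $\epsilon_t$ is adapted, $\gamma_t=E_t(u_{t+1}\epsilon_{t+1})$.

**Assumption 5.** At least one of the following holds.

(a) $n^{-1}\sum_{t\le n}(\gamma_t-\gamma)^2\to_P0$ for some, possibly random, $\gamma$.

(b) $\mathcal F_t=\sigma(\xi_s,s\le t)$, $t\ge1$, for an i.i.d. sequence $\xi_t$. Moreover, $\epsilon_t$ is a fixed function of $\xi_t$, and $u_t$ is a fixed function of $(\xi_t,\xi_{t-1},\dots)$.

Assumptions 1–4 follow from those of WP under three conventions on which their proof also relies:

- Future innovations are independent of $\mathcal F_t$ and the past innovations jointly.
- The derivative bounds hold near $\theta$, as Taylor's formula requires.
- The kernel is nontrivial and even, as in their decomposition (3.5).

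We do not need their joint functional law 2(ii) or their Hölder condition 4(iv). Nor do we need $nh^4\log^2n\to0$, $\int|x|^{2\beta+1}K(x)\,dx<\infty$ or $E|\epsilon_0|^{4\beta+2}<\infty$.

Assumption 5 is the added condition. Part (a) holds whenever $\gamma_t$ converges almost surely, as $\sigma_t^2$ is already assumed to do. With the natural filtration, it covers exogenous regressors and i.i.d. pairs $(u_t,\epsilon_t)$ with any correlation, including the simulation designs of WP. Part (b) allows stationary fluctuations in $\gamma_t$.

## 3. Main results on specification

**Theorem 3.1.** *Under Assumptions 1–5 and the null hypothesis,*

$$\frac{S_n}{\sqrt2\,V_n}\to_D N,$$

*where $N$ is standard normal.*

To describe the argument, set

$$Y_t=\sum_{j=1}^{t-1}u_{j+1}K\Big(\frac{x_t-x_j}h\Big),\qquad \nu=\sqrt n\,h,\qquad\omega=\int K^2,\qquad d_n^2=\frac{\sigma^2\omega}{2|\phi|}\,n\nu .$$

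Note that $\nu\to\infty$. Section 5.1 shows that, under Assumptions 1–4 alone,

$$S_n=2\sum_{t\le n}u_{t+1}Y_t+o_P(d_n),\qquad V_n^2=2\sigma^2\sum_{t\le n}Y_t^2+o_P(d_n^2).\tag{3.1}$$

Let $W_n(r)=w_{[nr]}/\sqrt n$. The classical invariance principle [Phillips (1987), Phillips and Solo (1992)] states that

$$\Big(W_n,\ \frac{x_{[n\cdot]}}{\phi\sqrt n}\Big)\Rightarrow(W,G),\qquad G(r)=\int_0^re^{\kappa(r-s)}\,dW(s),\tag{3.2}$$

on $D[0,1]^2$, where $W$ is standard Brownian motion. The process $G$ has a jointly continuous local time $\ell(r,a)$, compactly supported in $a$ [Revuz and Yor (1999), Chapter VI]. Let $p_b$ be the $N(0,b^2)$ density. The occupation formula gives

$$L(r):=\lim_{b\to0}\int_0^r\!\!\int_0^rp_b\big(G(s)-G(s')\big)\,ds\,ds'=\int\ell(r,a)^2da=2\int_0^r\ell(s,G(s))\,ds.\tag{3.3}$$

This is the self-intersection local time [cf. Aldous (1986)]. Write $L=L(1)$, which is positive because $\int\ell(1,a)\,da=1$. The next result corresponds to Theorem 3.3 of WP.

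**Theorem 3.2.** *Under Assumptions 1–3, 4(ii) and 5,*

$$\Big(\frac1{\sigma d_n}\sum_{t\le n}u_{t+1}Y_t,\ \frac1{d_n^2}\sum_{t\le n}Y_t^2\Big)\to_D(\sqrt L\,N,\ L),$$

*where $N$ is standard normal and independent of $W$.*

Assumption 5 enters only through its consequence

$$\max_{k\le n}\Big|\sum_{t\le k}\gamma_tY_t\Big|=o_P(n\sqrt\nu),\tag{3.4}$$

proved in Proposition 5.2. Both theorems therefore hold with (3.4) in place of Assumption 5. Some condition of this kind is unavoidable.

**Theorem 3.3.** *There is a model satisfying the null hypothesis and Assumptions 1–5 of WP in which $S_n/(\sqrt2V_n)$ does not converge in distribution to $N$. In this model $x_t$ is a Gaussian random walk and the $u_t$ are i.i.d. standard normal.*

The gap lies in Section 6.3 of WP. There the martingale is shown to be asymptotically orthogonal to the partial sums of $u_t$. Its associated Brownian motions are then taken to converge in the mixing sense because they share a common law, which does not follow. Since $L$ is a functional of $W$, the relevant orthogonality is to the partial sums of $\epsilon_t$, and this is (3.4). Wang (2026) shows, for a different class of martingales, how a nonvanishing covariation leads to limits involving stochastic integrals.

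## 4. Convergence to intersection local time

Assumptions 1–3 and 4(ii) are in force from now on. Put $K_j(y)=K((y-x_j)/h)$ and define the $\mathcal F_t$-measurable random functions

$$M_t=\sum_{1\le j<t}u_{j+1}K_j,\qquad Q_t=\sum_{1\le j<t}u_{j+1}^2K_j^2,\qquad R_t=\sum_{1\le j<t}(1+u_{j+1}^2)K_j .$$

They vanish for $t\le1$. Also $Y_t=M_t(x_t)$ and $Q_t\le CR_t$. For $I\subset\{1,\dots,n\}$, let

$$\Lambda_{n,b}(I)=\frac{2|\phi|}{n^2}\sum_{t\in I}\sum_{1\le j<t}p_b\Big(\frac{x_t-x_j}{\sqrt n}\Big).$$

**Theorem 4.1.** *Let $Z_t$ denote either $M_t^2$ or $Q_t$. For any nonrandom sets $I=I_n$ and any $\varepsilon>0$,*

$$\lim_{b\to0}\limsup_{n\to\infty}P\Big(\Big|\frac1{d_n^2}\sum_{t\in I}Z_t(x_t)-\Lambda_{n,b}(I)\Big|>\varepsilon\Big)=0.\tag{4.1}$$

*Consequently,*

$$\Big(W_n,\ \frac1{d_n^2}\sum_{t\le n}Y_t^2,\ \frac1{d_n^2}\sum_{t\le n}Q_t(x_t)\Big)\Rightarrow(W,L,L).\tag{4.2}$$

Fourier inversion and comparison with a Gaussian kernel are familiar tools in local time asymptotics [Borodin and Ibragimov (1995), Jeganathan (2004), Wang and Phillips (2009)]. Here we apply them directly to $M_t^2$ and $Q_t$.

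Below, $n$ is large, $C$ and $c$ are positive constants, $\|\cdot\|_p$ is the norm of $L^p(P)$, and $\hat F(\lambda)=\int e^{i\lambda y}F(y)\,dy$.

All moment bounds are stated under the reduction $E_tu_{t+1}^4\le C$. To justify it, replace $u_{t+1}$ by $\sigma$ times an independent random sign whenever $E_tu_{t+1}^4>A$, and add the signs to the filtration. This preserves Assumption 2. It changes nothing on an event whose probability tends to one as $A\to\infty$. Hence the resulting statements in probability and in distribution hold for the original errors.

We need three lemmas.

**Lemma 4.1.** *There are $m_0$ and $c>0$ such that, for $m_0\le m<t\le n$ and every $\mathcal F_{t-m}$-measurable random function $F$ with $\int|F|<\infty$,*

$$|E_{t-m}F(x_t)|\le\int\frac{|\hat F(\lambda)|}{1+cm\lambda^2}\,d\lambda\le\frac C{\sqrt m}\int|F|.$$

*Proof.* We have $|\varphi(\lambda)|^2\le(1+c_1\lambda^2)^{-1}$ for some $c_1>0$. This follows near zero from the unit variance, near infinity from Assumption 1, and in between from $|\varphi|<1$.

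For $0\le j<t$, the coefficient of $\epsilon_{t-j}$ in $x_t$ is $a_j=\rho^j\sum_{k\le j}\rho^{-k}\phi_k$. The powers $\rho^{\pm k}$, $k\le n$, are bounded, and

$$|\rho^{-j}a_j-\phi|\le\sum_{k\le n}|\rho^{-k}-1||\phi_k|+\sum_{k>j}|\phi_k|.$$

The first sum tends to zero by dominated convergence. So there is a fixed $j_0$ such that $|a_j|$ is bounded away from zero for $j\ge j_0$.

Take $m_0=2j_0+2$. Integrating out $\epsilon_{t-j}$ for $j_0\le j<m$ and using Bernoulli's inequality, we get

$$|E_{t-m}e^{-i\lambda x_t}|\le(1+c_2\lambda^2)^{-(m-j_0)/2}\le(1+cm\lambda^2)^{-1}.\tag{4.3}$$

Fourier inversion of the conditional law of $x_t$ gives $E_{t-m}F(x_t)=(2\pi)^{-1}\int\hat F(\lambda)E_{t-m}e^{-i\lambda x_t}\,d\lambda$, and the lemma follows. ∎

**Lemma 4.2** (Averaging inequality). *Let $F_t$ be $\mathcal F_t$-measurable integrable random functions, with $F_t=0$ for $t\le1$. For $m_0\le m\le n$ and nonrandom $I$,*

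$$\Big\|\frac1n\sum_{t\in I}F_t(x_t)\Big\|_1\le\sqrt{\frac{2m}n}\max_{t\le n}\|F_t(x_t)\|_2+\max_{t\le n}\|(F_t-F_{t-m})(x_t)\|_1+\int\frac{\max_{t\le n}\|\hat F_t(\lambda)\|_1}{1+cm\lambda^2}\,d\lambda.$$

*Proof.* Write

$$F_t(x_t)=\big[F_t(x_t)-E_{t-m}F_t(x_t)\big]+E_{t-m}(F_t-F_{t-m})(x_t)+E_{t-m}F_{t-m}(x_t).$$

The bracketed terms are orthogonal when their indices differ by at least $m$, which gives the first bound. Jensen's inequality gives the second, and Lemma 4.1 gives the third. ∎

**Lemma 4.3.** *For $1\le m,t\le n$ and $z\in\mathbb R$,*

$$\|(M_t-M_{t-m})(x_t+z)\|_4^2+\|(R_t-R_{t-m})(x_t+z)\|_2\le C(1+h\sqrt m),\tag{4.4}$$

$$\|(M_t-M_{t-m})(x_t)\|_1\le C\big[h^{1/4}+(h\sqrt m)^{1/2}\big].\tag{4.5}$$

*These bounds hold for every $h>0$, and $C$ depends on $K$ only through upper bounds for $\sup K$ and $\int K$.*

*Proof.* Let $M_J$ and $R_J$ be the sums restricted to an interval $J$ of at most $k$ indices, and fix $y$. For $l>j$, the quantity $E_{j+1}[(1+u_{l+1}^2)K_l(y)]$ is bounded. By Lemma 4.1, it is at most $Ch/\sqrt{l-j}$ once $l-j>m_0$. Expanding the square therefore gives

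$$ER_J(y)^2\le C(1+h\sqrt k)\sum_{j\in J}EK_j(y).$$

Burkholder's inequality gives $EM_J(y)^4\le CE\big(\sum_{j\in J}u_{j+1}^2K_j^2(y)\big)^2\le CER_J(y)^2$. Orthogonality gives $EM_J(y)^2\le C\sum_{j\in J}EK_j(y)$. Integrating in $y$,

$$E\int(M_J^4+R_J^2)\le Ckh(1+h\sqrt k),\qquad E\int M_J^2\le Ckh.$$

If $J\subset[t-2k,t-k)$ and $k\ge m_0$, then $M_J$ and $R_J$ are $\mathcal F_{t-k}$-measurable. Lemma 4.1 yields

$$E(M_J^4+R_J^2)(x_t+z)\le Ch\sqrt k\,(1+h\sqrt k),\qquad EM_J(x_t)^2\le Ch\sqrt k.$$

Split the positive indices in $[t-m,t-m_0)$ into such intervals, with $k=m_0,2m_0,4m_0,\dots$ and $k<m$. Minkowski's inequality and geometric summation give the required bounds for these indices.

At most $m_0$ indices $j$ remain, and each contributes $O(1)$ to the norms in (4.4). For (4.5), let $k_0$ be the first index with $\phi_{k_0}\ne0$. Then $x_t-x_j$ is the sum of $\phi_{k_0}\epsilon_{t-k_0}$ and an independent variable. Since $\varphi\in L^2$, $\epsilon_0$ has a square integrable density, so the Cauchy–Schwarz inequality gives $EK_j^2(x_t)\le C\sqrt h$. Hence $E|u_{j+1}|K_j(x_t)\le Ch^{1/4}$. ∎

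Taking $m=n$ in (4.4) gives

$$\|M_t(x_t+z)\|_4^2+\|R_t(x_t)\|_2\le C\nu.\tag{4.6}$$

Also, for any $\mathcal F_t$-measurable $\chi_t$ with $\|\chi_t\|_2\le1$, centering $u_{t+1}^2$ at $\sigma_t^2$ gives

$$\Big\|\frac1n\sum_{t\le n}(u_{t+1}^2-\sigma^2)\chi_t\Big\|_1\le\frac C{\sqrt n}+\frac1n\sum_{t\le n}\|\sigma_t^2-\sigma^2\|_2\to0.\tag{4.7}$$

*Proof of Theorem 4.1.* Fix $b\in(0,1)$ and apply Lemma 4.2 with $m=\lceil n\sqrt b\,\rceil$ to

$$F_t=\frac{Z_t}\nu-\sigma^2\omega H_t,\qquad H_t(y)=\frac1n\sum_{1\le j<t}p_b\Big(\frac{y-x_j}{\sqrt n}\Big).$$

The difference in (4.1) is a constant multiple of $n^{-1}\sum_{t\in I}F_t(x_t)$.

Inequality (4.4), with kernel $p_1$ and bandwidth $b\sqrt n$, shows that

$$\|(H_t-H_{t-k})(x_t)\|_2\le C\big[(bn)^{-1}+\sqrt{k/n}\,\big],\qquad k\le n.$$

Combine this with (4.4) and (4.6), factoring $M_t^2-M_{t-m}^2$ when $Z_t=M_t^2$. Uniformly in $t$, and with $C$ independent of $b$,

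$$\|F_t(x_t)\|_2\le C+o(1),\qquad\|(F_t-F_{t-m})(x_t)\|_1\le Cb^{1/8}+o(1).$$

So the first two terms in Lemma 4.2 total at most $Cb^{1/8}+o(1)$.

For the third term, put $\lambda=\mu/\sqrt n$. If $Z_t=Q_t$, then

$$\frac{\hat F_t(\lambda)}{\sqrt n}=\frac{\widehat{K^2}(h\lambda)}n\sum_{j<t}(u_{j+1}^2-\sigma^2)e^{i\lambda x_j}+\frac{\sigma^2}n\Big[\widehat{K^2}(h\lambda)-\omega e^{-b^2\mu^2/2}\Big]\sum_{j<t}e^{i\lambda x_j}.$$

The first part tends to zero in $L^1$, uniformly in $t$ and $\mu$, by (4.7). The square bracket is bounded and tends to $\omega(1-e^{-b^2\mu^2/2})$.

If $Z_t=M_t^2$, we must also transform $M_t^2-Q_t=2\sum_{j<t}u_{j+1}M_jK_j$. Its Fourier transform is a martingale in $t$, and (4.6) gives

$$\Big\|\int|M_j|K_j\Big\|_2\le h\int\|M_j(x_j+hv)\|_2\,K(v)\,dv\le Ch\sqrt\nu.$$

The extra contribution to $\hat F_t(\lambda)/\sqrt n$ therefore has norm at most $Ch/\sqrt\nu\to0$.

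In both cases, dominated convergence bounds the upper limit of the third term by

$$C\int\frac{1-e^{-b^2\mu^2/2}}{1+c\sqrt b\,\mu^2}\,d\mu\le\frac C{\sqrt b}\int\frac{1-e^{-b^2\mu^2/2}}{\mu^2}\,d\mu\le C\sqrt b.$$

This proves (4.1).

By (3.2) and continuous mapping, $\Lambda_{n,b}(\{1,\dots,n\})$ converges, jointly with $W_n$, to $\int_0^1\int_0^1p_{b/|\phi|}(G(s)-G(s'))\,ds\,ds'$. Letting $b\to0$ and using (3.3) and (4.1) gives (4.2). ∎

## 5. Proofs of Theorems 3.1–3.3

Two propositions come first. Both rest on a second application of the averaging inequality.

**Proposition 5.1.** *Uniformly over nonrandom sets $I$ and nonrandom Borel functions $g$ with $|g|\le1$,*

$$\Big\|\sum_{t\in I}g(x_t)Y_t\Big\|_1\le Cn\sqrt\nu\,h^{1/4}.$$

*Proof.* Apply Lemma 4.2 to $F_t=gM_t$ with $m=\lceil nh\rceil$. The transform

$$\hat F_t(\lambda)=\sum_{j<t}u_{j+1}\int e^{i\lambda y}g(y)K_j(y)\,dy$$

is a martingale with $L^2$ norm at most $Ch\sqrt n$. Together with (4.5) and (4.6), this bounds the three terms in the lemma by constant multiples of

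$$\sqrt{h\nu},\qquad h^{1/4}(1+\sqrt\nu),\qquad\sqrt h,$$

respectively. Each is $O(\sqrt\nu\,h^{1/4})$. ∎

**Proposition 5.2.** *Assumption 5 implies (3.4).*

*Proof.* Cut $\{1,\dots,n\}$ into $l$ intervals of length at most $2n/l$. Use Proposition 5.1 on complete intervals, and the Cauchy–Schwarz inequality with $E\sum_tY_t^2\le Cn\nu$ on the incomplete one. This gives

$$E\max_{k\le n}\Big|\sum_{t\le k}Y_t\Big|\le Cn\sqrt\nu\,(lh^{1/4}+l^{-1/2}).\tag{5.1}$$

Letting $n\to\infty$ and then $l\to\infty$ proves (3.4) for weights that do not depend on $t$. Replacing $\gamma_t$ by $\gamma_t'$ changes the maximum in (3.4) by at most

$$\Big(\frac1n\sum_{t\le n}(\gamma_t-\gamma_t')^2\Big)^{1/2}O_P(n\sqrt\nu).$$

This settles case (a).

In case (b), stationarity forces $\sigma_t=\sigma$, so $|\gamma_t|\le\sigma$. Take $\gamma_t'=E(\gamma_t\mid\xi_{t-q+1},\dots,\xi_t)$. Then $\|\gamma_t-\gamma_t'\|_2$ does not depend on $t$ and tends to zero as $q\to\infty$.

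For $m\ge m_0+2q$, integrate out only the $\epsilon_{t-j}$ with $j_0+q\le j<m$. As in (4.3), this gives $|E_{t-m}(\gamma_t'e^{-i\lambda x_t})|\le\sigma(1+cm\lambda^2)^{-1}$. Hence the proofs of Lemma 4.2, Proposition 5.1 and (5.1) apply unchanged when the $t$th summand is multiplied by $\gamma_t'$. Thus (3.4) holds for $\gamma_t'$, and we let $q\to\infty$. ∎

### 5.1. Proof of Theorem 3.1

By Theorem 3.2 and $L>0$, it suffices to prove (3.1). Let $S_n^0$ and $V_n^0$ be the statistics formed from the true errors. Since $K$ is even, $S_n^0=2\sum_tu_{t+1}Y_t$. By (4.6), (4.7) and (4.2),

$$(V_n^0)^2=2\sum_{t\le n}u_{t+1}^2Q_t(x_t)=2\sigma^2\sum_{t\le n}Y_t^2+o_P(d_n^2)=O_P(d_n^2).$$

It remains to show that $S_n-S_n^0$ and $V_n-V_n^0$ are $o_P(d_n)$. By Assumption 4(iii) and (4.6),

$$\alpha_n:=n^{\beta/2}\|\hat\theta-\theta\|=o_P(n^{-1/2}h^{-1/4}),$$

$$\Pi_n:=\sum_{s\ne t}(1+u_{s+1}^2)(1+u_{t+1}^2)K_s(x_t)=2\sum_{t\le n}(1+u_{t+1}^2)R_t(x_t)=O_P(n\nu).$$

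In particular, $\alpha_n=o_P(1)$. In view of (3.2), we may work on the event that $\alpha_n$ is small and $\max_t|x_t|\le\Gamma\sqrt n$, with $\Gamma$ fixed and large. There Taylor's formula gives, uniformly in $t$,

$$u_{t+1}-\hat u_{t+1}=n^{\beta/2}(\hat\theta-\theta)'g_n(x_t)+O(\alpha_n^2)=O(\alpha_n),$$

where $g_n(x)=n^{-\beta/2}\,\partial_\theta f(x,\theta)\,1(|x|\le\Gamma\sqrt n)$ is nonrandom and uniformly bounded. Therefore

$$|S_n-S_n^0|\le2\alpha_n\Big\|\sum_{t\le n}g_n(x_t)Y_t+\sum_{s\le n}u_{s+1}\sum_{t<s}g_n(x_t)K_t(x_s)\Big\|+C\alpha_n^2\Pi_n.$$

The first sum is $O_P(n\sqrt\nu\,h^{1/4})$ by Proposition 5.1. The second is a martingale, and by (4.6) it has the smaller order $O_P(\sqrt n\,\nu)$. Finally, $\alpha_n^2\Pi_n=o_P(\sqrt{nh})$. Hence $S_n-S_n^0=o_P(\sqrt{n\nu})=o_P(d_n)$.

Both $V_n$ and $V_n^0$ are Euclidean norms of arrays indexed by $(s,t)$. The triangle inequality gives $|V_n-V_n^0|\le C\alpha_n\Pi_n^{1/2}=o_P(d_n)$. ∎

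### 5.2. Proof of Theorem 3.2

We use the characteristic function method of Brown (1971). That asymptotic orthogonality yields conditional normality is a classical principle [Revuz and Yor (1999), Chapter XIII; Jacod and Shiryaev (2003), Section IX.7].

We need martingale differences $\{e_t,\mathcal F_t\}$ with uniformly integrable squares such that, with $B_k=n^{-1}\sum_{t\le k}E_te_{t+1}^2$,

$$E_t(u_{t+1}e_{t+1})=\gamma_t,\qquad\sup_k\Big\|\sum_{t\le k}e_{t+1}-w_k\Big\|_2<\infty,\qquad B_{[nr]}\to_Pr.\tag{5.2}$$

If $\epsilon_t$ is adapted, take $e_t=\epsilon_t$. The other case is treated at the end.

Put $z_t=Y_t/(\sigma d_n)$ and $A_k=\sum_{t\le k}\sigma_t^2z_t^2$. By (4.6), $\sum_tz_t^4=O_P(1/n)$. So $\sum_t(\sigma_t^2-\sigma^2)z_t^2=o_P(1)$ by the Cauchy–Schwarz inequality, and (4.2) gives $(W_n,A_n)\Rightarrow(W,L)$.

Fix $a>0$, $\lambda\in\mathbb R$ and a step function $g$ on $[0,1]$. Define

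$$X_t=\lambda z_tu_{t+1}1(A_t\le a)+n^{-1/2}g(t/n)\,e_{t+1}1(B_t\le2),\qquad v_t=E_tX_t^2.$$

Then $E_tX_t=0$, and $\sum_tv_t$ is bounded by a constant. Both parts of $X_t$ satisfy the conditional Lindeberg condition: the first because $\sum_tz_t^4\to_P0$, and the second by uniform integrability. Moreover,

$$\sum_{t\le n}v_t=\lambda^2(A_n\wedge a)+\int_0^1g^2+o_P(1).\tag{5.3}$$

Here the cross term vanishes by (3.4), because $g$ is a step function and $\{t:A_t\le a\}$ is an interval.

Taylor's formula gives $|E_te^{iX_t+v_t/2}-1|\le C[E_t(X_t^2\wedge|X_t|^3)+v_t^2]$. The sum of these bounds over $t$ is bounded, and it tends to zero in probability by the Lindeberg condition. Telescoping and bounded convergence yield

$$E\exp\Big(i\sum_{t\le n}X_t+\frac12\sum_{t\le n}v_t\Big)\to1.\tag{5.4}$$

The variables $T_n^a=\sum_tz_tu_{t+1}1(A_t\le a)$ are bounded in $L^2$. Let $(T,W,L)$ be any subsequential limit of $(T_n^a,W_n,A_n)$. By (5.2)–(5.4),

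$$E\Big[e^{i\lambda T+\lambda^2(L\wedge a)/2}\,e^{i\int g\,dW}\Big]=e^{-\frac12\int g^2}=Ee^{i\int g\,dW}$$

for every step function $g$. By uniqueness of Fourier transforms, the first factor has conditional mean one given $W$. Since $L$ is a function of $W$, it follows that

$$E(e^{i\lambda T}\mid W)=e^{-\lambda^2(L\wedge a)/2}.$$

Thus $(T_n^a,A_n)\to_D(\sqrt{L\wedge a}\,N,L)$. On $\{A_n\le a\}$ we have $T_n^a=\sum_tz_tu_{t+1}$, so letting $a\to\infty$ proves the theorem.

It remains to obtain (5.2) when $\epsilon_t$ is not adapted. Put

$$\Delta_t=w_t-E_tw_t,\qquad e_{t+1}=E_{t+1}w_{t+1}-E_tw_t=\epsilon_{t+1}-\Delta_{t+1}+\Delta_t.$$

The Beveridge–Nelson decomposition [Phillips and Solo (1992)] reads $\phi w_t=\sum_{j=1}^t\eta_j+\tilde\epsilon_t-\tilde\epsilon_0$, with $\tilde\epsilon_t$ stationary and square integrable. The $\eta_j$ are adapted, so the $\Delta_t^2$, and hence the $e_t^2$, are uniformly integrable. The first two parts of (5.2) follow.

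For the third, let $D_s=\sum_{t=s}^{s+q-1}E_te_{t+1}^2$. Uniformly in $s$,

$$E_sD_s=E_s(w_{s+q}-w_s-\Delta_{s+q}+\Delta_s)^2=q+O(\sqrt q)\quad\text{in }L^1.$$

For $s=1,q+1,2q+1,\dots$, the variables $D_s-E_sD_s$ are uniformly integrable martingale differences, so their averages tend to zero in $L^1$. Letting $n\to\infty$ and then $q\to\infty$ gives $B_{[nr]}\to_Pr$. ∎

### 5.3. Proof of Theorem 3.3

Let $B$ be a Brownian motion with natural filtration $\mathcal F_t$. Take $x_t=B(t)$, $\epsilon_t=x_t-x_{t-1}$, $K=1_{[-1,1]}$ and $h=n^{-1/3}$. Let $f(x,\theta)=\theta$, estimated by the sample mean. The errors will be

$$u_{t+1}=s_t\epsilon_{t+1},$$

where $s_t=\pm1$ is $\mathcal F_t$-measurable and $s_{t+1}=-s_t$ for even $t$.

For any such signs, $u_{t+1}$ is standard normal given $\mathcal F_t$, and $\gamma_t=s_t$ has bounded partial sums. By the martingale invariance principle, the normalized partial sums of $(\epsilon_t,u_{t+1})$ converge to a standard planar Brownian motion. All the assumptions of WP therefore hold, with $\beta=0$ and $\delta_n=n^{-1/2}h^{-1/8}$ in their notation.

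*Choice of signs.* Here $G=W$. Put $\Psi=L^{-1/2}$. Since $\int\ell(1,a)\,da=1$, the Cauchy–Schwarz inequality gives $0<\Psi^2\le\max_{[0,1]}W-\min_{[0,1]}W$. So $\Psi$ has all moments. It is not constant, because the range of $W$ is arbitrarily small with positive probability.

Let $\mathcal H=L^2([0,1]\times\Omega)$, with inner product $\langle\cdot,\cdot\rangle$. By Itô's representation theorem,

$$\Psi=E\Psi+\int_0^1\psi\,dW$$

for a nonzero predictable $\psi\in\mathcal H$. Let $\psi_n$ be the projection of $\psi$ onto the processes that, for each even $t$, are constant on $[t/n,(t+2)/n)$ and determined there by $W$ up to time $t/n$. Bounded continuous adapted processes are dense among predictable ones, so $\psi_n\to\psi$ in $\mathcal H$.

At sample size $n$, evaluate these functionals at the Brownian motion $n^{-1/2}B(n\,\cdot)$. Then $\psi_n(t/n)$ is $\mathcal F_t$-measurable. Let $n_0=0$ and $n_k=(k+1)!$ for $k\ge1$. For even $t\in[n_{k-1},n_k)$, define recursively

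$$s_t=-s_{t+1}=\operatorname{sign}\big(Y_t\,\psi_{n_k}(t/n_k)\big),$$

where $Y_t$ uses the bandwidth $n_k^{-1/3}$ and $\operatorname{sign}0=1$.

From now on $n=n_k$. Every variable is a function of $n^{-1/2}B(n\,\cdot)$, whose law does not depend on $n$. In computing laws we may therefore identify this process with one fixed $W$. Then $\Lambda_{n,b}$ is a Riemann sum, and (4.1) and (3.3) give

$$\frac1{d_n^2}\sum_{t\le n}Y_t^2\to_PL,\qquad\frac1{d_n^2}\sum_{t\le nr,\ t\text{ even}}Y_t^2\to_P\int_0^r\ell(s,W(s))\,ds.\tag{5.5}$$

Let $T_n=d_n^{-1}\sum_tu_{t+1}Y_t$. By (3.1) and (5.5), $S_n/(\sqrt2V_n)=T_n\Psi+o_P(1)$. By (4.6), $T_n$ is bounded in $L^2$, so $T_n\Psi$ is uniformly integrable. A standard normal limit would force $E(T_n\Psi)\to0$. We show that this fails.

*The mean.* Define $U_n(r)=\sqrt n\,s_tY_t/d_n$ with $t=[nr]$, and let $\bar U_n(r)=|U_n(r)|\,1(t\text{ even})$. By (4.6), $\sup_rEU_n(r)^4\le C$. Itô's isometry gives

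$$E(T_n\Psi)=\langle U_n,\psi\rangle=\langle U_n,\psi_n\rangle+o(1).$$

Indices below $n_{k-1}=o(n)$ contribute $o(1)$. At the remaining even indices, $U_n\psi_n=\bar U_n|\psi_n|$ by construction.

The odd index $t+1$ contributes $-(\sqrt n\,d_n)^{-1}E[s_t\psi_n(t/n)E_tY_{t+1}]$. Now

$$E_tY_{t+1}=h\sum_{j<t}u_{j+1}K^*(x_t-x_j)+O(1),\qquad K^*(x)=\int K(v)\,p_1(hv-x)\,dv,$$

and both $\sup K^*$ and $\int K^*$ are at most $\int K$. Lemma 4.3, with kernel $K^*$ and bandwidth one, gives

$$\|E_tY_{t+1}\|_2\le C(1+hn^{1/4})=o(\sqrt\nu).$$

So the odd indices contribute $o(1)$ in total, and

$$E(T_n\Psi)=\langle\bar U_n,|\psi|\rangle+o(1).\tag{5.6}$$

The sequence $\bar U_n^2$ is bounded in $\mathcal H$, and (5.5) identifies its only weak limit point as $\ell(r,W(r))$. For $r>0$ this variable is almost surely positive, since by time reversal it has the law of $\ell(r,0)$. With $\chi=|\psi|\wedge1$, it follows that $\langle\bar U_n^2,\chi\rangle$ has a positive limit. By Hölder's inequality,

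$$\langle\bar U_n^2,\chi\rangle\le\langle\bar U_n,\chi\rangle^{2/3}\Big(E\int_0^1\bar U_n^4\Big)^{1/3}\le C\langle\bar U_n,|\psi|\rangle^{2/3}.$$

Together with (5.6), this gives $\liminf_kE(T_{n_k}\Psi)>0$. ∎
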